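# A counting proof of consistency for the extremal dependence measure of functional scores

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kim and Kokoszka proved that the extremal dependence measure of two principal component scores of a regularly varying function can be estimated consistently from the sample scores. We give a short proof based on Chebyshev's and Markov's inequalities and a count of the observations near the threshold. If the pair of scores has the same tail order as the function, it suffices that the estimated components be consistent and that the number $k$ of order statistics satisfy $k\to\infty$, $k/n\to0$. We also show that their companion central limit theorem is false as stated. We prove it under a bias condition and an upper bound on the growth of $k$, and show that the exponent in this bound cannot be increased.

*Keywords:* Extremal dependence, Functional scores, Regular variation

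## 1. Introduction

We begin with a summary, leaving exact statements to Section 3. Kim and Kokoszka [8] estimate the extremal dependence measure (EDM) of two unobservable scores from the $k$ largest vectors of sample scores. Their main theorem, Theorem 1 of [8], states that this estimator is consistent. We give a short proof of that theorem under all its hypotheses. When the pair of scores has the same tail order as the function, the proof also dispenses with their lower bound on $k$ and their rates for the estimated components. Their Theorem 2, on asymptotic normality, cannot be reproved because it is false as stated. We give counterexamples and a corrected version, which restricts the growth of $k$.

Let $X,X_1,X_2,\dots$ be i.i.d. mean zero elements of a separable space $L^2$, with $\mathrm E\|X\|^2<\infty$. The covariance operator and its sample version are
$$C(x)=\mathrm E[\langle X,x\rangle X],\qquad \widehat C(x)=\frac1n\sum_{i=1}^n\langle X_i,x\rangle X_i .$$
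Their eigenvalues and unit eigenfunctions are $\lambda_l,v_l$ and $\hat\lambda_l,\hat v_l$, with signs chosen so that $\langle\hat v_l,v_l\rangle\ge0$. The scores $\langle X_i,v_l\rangle$ are independent across $i$, but only the dependent sample scores $\langle X_i,\hat v_l\rangle$ can be computed.

The EDM is due to Resnick [12]. Larsson and Resnick [10] studied its estimator for observed i.i.d. vectors. For sample scores, the only consistency proof we know is that of [8], which follows work on the Hill estimator in [7]. It carries the vague convergence of a sequence of random measures through a polar transformation and a random rescaling, with separate moment estimates for $\alpha<4$ and $\alpha>4$, where $\alpha$ is the tail index.

We keep one idea from Proposition 4 of [8], that of setting aside the observations with a large error. We then observe that a large error requires an unusually large $\|X_i\|$, so there are only $o_P(k)$ such observations. Any other observation can be wrongly selected or omitted only if it lies in a thin shell around the threshold. Counting these two groups completes the proof.

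Comparing a random threshold with a deterministic one is a standard device; see Resnick [13] and Drees and Sabourin [3]. Virta et al. [14] and Pere et al. [11] treat univariate tail estimators computed from approximate data by bounding the largest error. Counting the large errors avoids the rate condition that such a bound would impose here. The linearization in our normality proof follows the idea of Ghosh's proof of the Bahadur representation [4].

Section 2 defines the EDM and Section 3 states the results. Section 4 contains two short lemmas, and Section 5 the proofs. No result of [8] is used.

## 2. Regular variation and the EDM

The function $X$ is regularly varying with index $-\alpha$ if
$$u\,\mathrm E f\big(X/b(u)\big)\to\int f\,d\nu,\qquad u\to\infty, \tag{1}$$
for every bounded Borel function $f$ that vanishes near $0$ and is $\nu$-a.e. continuous. Here $b(\cdot)$ is regularly varying with index $1/\alpha$, and $\nu$ is a nonzero measure on $L^2\setminus\{0\}$ that is finite outside each ball around $0$. This is the definition of Hult and Lindskog [6] in its portmanteau form. It implies that $\nu(tA)=t^{-\alpha}\nu(A)$ and that $x\mapsto\Pr(\|X\|>x)$ is regularly varying with index $-\alpha$.

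Fix $j\ne j'$ and any norm on $\mathbb R^2$, with unit circle $\mathbb S$. Put
$$\pi z=(\langle z,v_j\rangle,\langle z,v_{j'}\rangle),\qquad \mathbf Y=\pi X,\qquad R=\|\mathbf Y\|,\qquad \Theta=\mathbf Y/R,$$
and $c=\nu\{z:\|\pi z\|>1\}$. If $c>0$, we multiply $b(\cdot)$ by a constant so that $c=1$, and define a probability measure $\Gamma$ on $\mathbb S$ by
$$\Gamma(h)=\int h\,d\Gamma=\int_{\|\pi z\|>1}h\big(\pi z/\|\pi z\|\big)\,\nu(dz).$$
Lemma 1 confirms that $\Gamma$ is the angular measure of $\mathbf Y$. The EDM of the two scores is
$$\mathrm D=\Gamma(g),\qquad g(\theta)=\theta_1\theta_2 .$$

## 3. The EDM for sample scores

Throughout, $k=k(n)\to\infty$, $k/n\to0$ and $b=b(n/k)$. Define $\hat\pi$ like $\pi$, using $\hat v_j,\hat v_{j'}$. Let $\mathbf Y_i=\pi X_i$ and $\widehat{\mathbf Y}_i=\hat\pi X_i$ have polar coordinates $(R_i,\Theta_i)$ and $(\widehat R_i,\widehat\Theta_i)$, the angle of a zero vector being arbitrary. With $\widehat R_{(k)}$ the $k$th largest $\widehat R_i$, set
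$$\widehat I=\{i\le n:\widehat R_i\ge\widehat R_{(k)}\},\qquad \widehat\Gamma_n(h)=\frac1k\sum_{i\in\widehat I}h(\widehat\Theta_i),\qquad \widehat{\mathrm D}_n=\widehat\Gamma_n(g).$$
Ties are allowed. The operator norm $\varepsilon_n=\|\hat\pi-\pi\|$ is at most a constant times $\|\hat v_j-v_j\|+\|\hat v_{j'}-v_{j'}\|$, and
$$\|\widehat{\mathbf Y}_i-\mathbf Y_i\|\le\varepsilon_n\|X_i\|. \tag{2}$$

**Assumption 1.** $X$ is regularly varying with index $-\alpha$, $\alpha>2$, and $c>0$.

**Assumption 2.** $\varepsilon_n\xrightarrow{P}0$.

**Theorem 1.** *Under Assumptions 1 and 2, $\widehat\Gamma_n(h)\xrightarrow{P}\Gamma(h)$ for every continuous $h$ on $\mathbb S$. In particular, $\widehat{\mathrm D}_n\xrightarrow{P}\mathrm D$.*

The product of $g$ and the indicator of a quadrant is continuous, because $g$ vanishes on the axes. Theorem 1 therefore also gives the consistency of the four quadrant estimators, which is Corollary 2 of [8].

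For comparison, we list the assumptions of [8].

- **(K1)** $X$ is regularly varying with $\alpha>2$, $\alpha\neq4$, and its projection on the first several $v_l$ is not $\nu$-a.e. zero.
- **(K2)** If $\alpha>4$, then $\mathrm E\|\hat v_l-v_l\|^2=O(n^{-1})$. If $\alpha<4$, then $\mathrm E\|\hat v_l-v_l\|^\beta=o(n^{-\kappa})$ whenever $1<\beta<\alpha/2$ and $0<\kappa<\beta(1-2/\alpha)$.
- **(K3)** $k/n^\gamma\to\infty$ for some $\gamma\in(\gamma(\alpha),1)$. Here $\gamma(\alpha)=(6-\alpha)/(\alpha+2)$ for $\alpha<4$, and $\gamma(\alpha)=(\alpha-2)/(2\alpha-2)$ for $\alpha>4$.
- **(K4)** $\mu_n:=\sqrt k\,\big[\frac nk\Pr((R/b,\Theta)\in\cdot)-\nu_\alpha\times\Gamma\big]\to0$ vaguely, where $\nu_\alpha(t,\infty]=t^{-\alpha}$.

Theorem 1 of [8] assumes (K1)–(K3). By Markov's inequality, (K2) gives
$$\varepsilon_n=o_P(n^{-a'})\quad\text{for all } a'<a:=\min\{1/2,\,1-2/\alpha\}, \tag{3}$$
and hence Assumption 2. The formula for the angular measure in [8, (37)–(38)] presupposes $c>0$, so Theorem 1 contains their theorem. Condition (K1) alone would also allow a pair with $c=0$ that is regularly varying on a smaller scale. Remark 1 in Section 5 proves consistency under (K1)–(K3) in that case too.

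For asymptotic normality we use an explicit form of the bias condition (K4).

**Assumption 3.** For $h\in\{1,g\}$ and every sequence $t_n\to1$,
$$\frac nk\,\mathrm E\big[h(\Theta)1\{R>t_nb\}\big]=t_n^{-\alpha}\Gamma(h)+o(k^{-1/2}).$$

This follows from (K4) when (K4) means convergence on all relatively compact Borel sets, which is how it is applied in [8]. Indeed, by Nikodym's theorems [2, Section 4.6], a setwise convergent sequence of finite signed measures has bounded and uniformly countably additive variations. Thus $\mu_n$ tends to zero on each bounded Borel function supported in $\{r\ge1/2\}$, and $\sup_n|\mu_n|\{0<|r-1|\le\delta\}\to0$ as $\delta\to0$. These two facts give Assumption 3. We make no claim under weaker readings of (K4).

**Theorem 2.** *Suppose Assumptions 1 and 3 hold, and $k^s\varepsilon_n\xrightarrow{P}0$ for some $s>(\alpha+1)/(2\alpha)$. Then*
$$\sqrt k\,(\widehat{\mathrm D}_n-\mathrm D)\Rightarrow\mathcal N(0,\sigma^2),\qquad\sigma^2=\Gamma(g^2)-\mathrm D^2 .$$

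By (3), the condition on $\varepsilon_n$ holds under (K2) if $k=O(n^\rho)$ with
$$\rho<\rho(\alpha):=\frac{2a\alpha}{\alpha+1}=\frac{\min\{\alpha,\,2\alpha-4\}}{\alpha+1}.$$
Theorem 2 of [8] asserts the same limit under (K2)–(K4), with no such upper bound. The next result shows that a bound is needed.

**Proposition 1.** *Use the Euclidean norm and $(j,j')=(1,2)$. In each case below there is an $X$ satisfying (K1), (K2), (K4) and Assumptions 1–3, with $\sigma^2>0$, for which $\sqrt k(\widehat{\mathrm D}_n-\mathrm D)$ is not tight.*

*(i) $2<\alpha<4$ and $k/n^{2-4/\alpha}\to\infty$. Here $X$ can be taken two-dimensional.*

*(ii) $\alpha>2$, $\alpha\ne4$, and $k=\lfloor n^\rho\rfloor$ with $\rho(\alpha)<\rho<1$.*

For example, $\alpha=3$ and $k=\lfloor n^{3/4}\rfloor$ satisfy both (i) and (K3). Taking $\rho$ close to $1$ in (ii) contradicts Theorem 2 of [8] for every admissible $\alpha$. We do not decide the boundary case $\rho=\rho(\alpha)$.

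The gap in [8] is in the proof of its Proposition 5. The index set $B_n(k)$ is defined there on the scale $k^pb$, while the test function is evaluated on the scale $b$. The sum over that set therefore need not vanish.

## 4. Preliminary results

For $t,\eta>0$, put
$$I(t)=\{i\le n:R_i>tb\},\qquad N(t)=\#I(t),\qquad B=\{i\le n:\|\widehat{\mathbf Y}_i-\mathbf Y_i\|>\eta b\}.$$

**Lemma 1.** *Under Assumption 1, for $t>0$ and continuous $h$,*
$$\frac nk\,\mathrm E[h(\Theta)1\{R>tb\}]\to t^{-\alpha}\Gamma(h),\qquad \frac1k\sum_{i\in I(t)}h(\Theta_i)\xrightarrow{P}t^{-\alpha}\Gamma(h).$$
*In particular, $N(t)/k\xrightarrow{P}t^{-\alpha}$.*

**Proof.** By homogeneity, $\nu\{\|\pi z\|>t\}=t^{-\alpha}$. This is continuous in $t$, so $\nu\{\|\pi z\|=t\}=0$. Hence (1) applies to $f(z)=h(\pi z/\|\pi z\|)1\{\|\pi z\|>t\}$ and gives the first limit. The normalized sum has variance at most $\|h\|_\infty^2\,nk^{-2}\Pr(R>tb)=O(1/k)$, so Chebyshev's inequality gives the second. □

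**Lemma 2.** *Under Assumptions 1 and 2, $\#B=o_P(k)$ for each fixed $\eta>0$.*

**Proof.** Fix $M,\delta>0$. If $\varepsilon_n\le\eta/M$, then by (2) every $i\in B$ has $\|X_i\|>Mb$. By Markov's inequality and (1),
$$\Pr(\#B>\delta k)\le\Pr\Big(\varepsilon_n>\frac\eta M\Big)+\frac{n}{\delta k}\Pr(\|X\|>Mb)\to\frac{\nu\{\|z\|>1\}}{\delta M^{\alpha}}.$$
Let $M\to\infty$. □

## 5. Proofs of the results of Section 3

**Proof of Theorem 1.** We may assume $|h|\le1$. Let $\omega$ be the modulus of continuity of $h$, and fix $\eta\in(0,1/3)$. By Lemmas 1 and 2, with probability tending to one,
$$N(1+\eta)+\#B<k\le N(1-\eta)-\#B. \tag{4}$$
Work on this event. Outside $B$ we have $|\widehat R_i-R_i|\le\eta b$. So fewer than $k$ of the $\widehat R_i$ exceed $(1+2\eta)b$, and at least $k$ exceed $(1-2\eta)b$. That is,
$$(1-2\eta)b<\widehat R_{(k)}\le(1+2\eta)b. \tag{5}$$

Now compare $\sum_{i\in\widehat I}h(\widehat\Theta_i)$ with $\sum_{i\in I(1)}h(\Theta_i)$, index by index.

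- If $i\notin B$ and $R_i\le(1-3\eta)b$, then $i$ occurs in neither sum, by (5).
- If $i\notin B$ and $R_i>(1+3\eta)b$, then $i$ occurs in both sums, and $\|\widehat\Theta_i-\Theta_i\|\le2\|\widehat{\mathbf Y}_i-\mathbf Y_i\|/R_i\le2\eta$. By (4), there are fewer than $k$ such indices.
- Every other index lies in $B$ or in $I(1-3\eta)\setminus I(1+3\eta)$, and contributes at most $2$ to the difference.

Therefore
$$\Big|\widehat\Gamma_n(h)-\frac1k\sum_{i\in I(1)}h(\Theta_i)\Big|\le\omega(2\eta)+\frac2k\big[\#B+N(1-3\eta)-N(1+3\eta)\big].$$
The right side converges in probability to $\omega(2\eta)+2[(1-3\eta)^{-\alpha}-(1+3\eta)^{-\alpha}]$, which tends to $0$ with $\eta$. The normalized sum on the left converges in probability to $\Gamma(h)$ by Lemma 1. □

**Remark 1.** Suppose (K1)–(K3) hold and $c=0$, but $\mathbf Y$ is regularly varying with its own index, scaling function and angular measure. Lemma 1 holds for these, on applying (1) to $\mathbf Y$. For Lemma 2, use (2), $b\to\infty$ and $\mathrm E\|X\|^2<\infty$ to get
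$$\#B\le\Big(\frac{\varepsilon_n}{\eta b}\Big)^2\sum_{i=1}^n\|X_i\|^2=o_P(n\varepsilon_n^2).$$
This is $o_P(k)$ by (3) and (K3), since $\gamma(\alpha)>\max\{0,4/\alpha-1\}=1-2a$. The proof of Theorem 1 uses only the two lemmas, so it applies unchanged.

**Proof of Theorem 2.** We repeat the count with a shrinking $\eta$. Choose $q$ with $1/(2\alpha)<q<s-1/2$, and put $\eta=k^{q-s}=o(k^{-1/2})$. If $\varepsilon_n\le k^{-s}$, every $i\in B$ has $\|X_i\|>k^qb$. Take $p<\alpha$ with $pq>1/2$. Potter's bound [13] states that $\Pr(\|X\|>yx)\le2y^{-p}\Pr(\|X\|>x)$ for $y\ge1$ and large $x$. Hence $n\Pr(\|X\|>k^qb)=O(k^{1-pq})$, and
$$\#B=o_P(\sqrt k).$$

For $h\in\{1,g\}$, let $A_h(u)=\sum_{i\in I(1+u/\sqrt k)}h(\Theta_i)$. For fixed $u$, Assumption 3 shows that $k^{-1/2}[A_h(u)-A_h(0)]$ has mean tending to $-\alpha u\Gamma(h)$ and variance tending to $0$. It therefore converges in probability to this limit. The functions $A_1$ and $A_g+\|g\|_\infty A_1$ are monotone and the limits are continuous, so the convergence is uniform on compact sets of $u$. Thus, for any random $V=O_P(1)$,
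$$A_h(V)=A_h(0)-\alpha\sqrt k\,V\,\Gamma(h)+o_P(\sqrt k). \tag{6}$$

Also $A_1(0)=k+O_P(\sqrt k)$. For large fixed $u$, the event $A_1(u)+\#B<k\le A_1(-u)-\#B$ therefore has probability close to one for large $n$. The argument for (5) shows that $\tau:=\widehat R_{(k)}/b=1+U/\sqrt k$ with $U=O_P(1)$.

Let $F=B\cup\big(I(\tau-2\eta)\setminus I(\tau+\eta)\big)$. By (6), $\#F=o_P(\sqrt k)$. Outside $F$, the sets $\widehat I$ and $I(\tau)$ agree and $\widehat R_i\ne\widehat R_{(k)}$. Consequently $k\le\#\widehat I\le k+\#F$, and $A_1(U)=k+o_P(\sqrt k)$.

For $i\in\widehat I\setminus F$ we have $\|\widehat\Theta_i-\Theta_i\|\le2\eta/\tau$. Since $g$ is Lipschitz on $\mathbb S$, it follows that $k\widehat{\mathrm D}_n=A_g(U)+o_P(\sqrt k)$. The linear terms in (6) now cancel:
$$k(\widehat{\mathrm D}_n-\mathrm D)=A_g(U)-\mathrm DA_1(U)+o_P(\sqrt k)=\sum_{i=1}^n\big(g(\Theta_i)-\mathrm D\big)1\{R_i>b\}+o_P(\sqrt k).$$
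The summands are i.i.d. and bounded. Their sum has mean $o(\sqrt k)$ by Assumption 3 and variance $k\sigma^2+o(k)$ by Lemma 1. Lindeberg's theorem, or Chebyshev's inequality if $\sigma=0$, completes the proof. □

**Proof of Proposition 1.** Let $e_1,e_2,e_3$ be orthonormal. Let $\Pr(R>x)=x^{-\alpha}$ for $x\ge1$, and let $S,S',S''$ be fair signs, all four variables being independent. In both examples $v_l=e_l$, the nonzero eigenvalues are distinct, and
$$\mathbf Y=RS'\big(\sqrt3/2,\;S/2\big).$$
Thus $g(\Theta)=\sqrt3S/4$, $\mathrm D=0$ and $\sigma^2=3/16$. With $b=(n/k)^{1/\alpha}$, the measure $\mu_n$ vanishes on $\{r>1/b\}$. So (K4), in any reading, and Assumption 3 hold.

Condition (K2) also holds once $X$ is known to be regularly varying. The von Bahr–Esseen inequality [1], applied to the finitely many entries of $\widehat C-C$, gives $\mathrm E\|\widehat C-C\|^p=O(n^{1-p})$ for $1<p\le2$, $p<\alpha/2$. For a simple eigenvalue, $\|\hat v_l-v_l\|$ is at most a constant times $\|\widehat C-C\|$ [5, Lemma 2.3]. Take $p=2$ if $\alpha>4$. Otherwise take $p$ near $\alpha/2$ and use Lyapunov's inequality. See [9] for the general theory of these rates.

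*(i)* Let $X=RS'(\frac{\sqrt3}2e_1+\frac S2e_2)$, which is regularly varying. Diagonalizing the $2\times2$ matrix $\widehat C$ shows that $(\hat v_1,\hat v_2)$ is $(e_1,e_2)$ rotated by an angle $\psi$, where $|\psi|\le\pi/6$ and
$$\tan2\psi=\sqrt3\,\frac{\sum_iR_i^2S_i}{\sum_iR_i^2}.$$
Hence $\widehat R_i=R_i$ and $g(\widehat\Theta_i)=\frac{\sqrt3}4S_i\cos2\psi-\frac14\sin2\psi$. The set $\widehat I$ is independent of the signs, so
$$\sqrt k\,\widehat{\mathrm D}_n=O_P(1)-\tfrac14\sqrt k\sin2\psi .$$
Condition on everything except the sign $S_i$ attached to the largest $R_i$. For at least one of its two values, $|\sum_iR_i^2S_i|\ge\max_iR_i^2$. With probability at least $1/2$, therefore,
$$|\sin2\psi|\ge\frac{\sqrt3}2\,\frac{\max_iR_i^2}{\sum_iR_i^2}.$$
The last ratio, multiplied by $n^{1-2/\alpha}$, converges in law to a strictly positive variable. Since $\sqrt k\,n^{2/\alpha-1}\to\infty$, tightness fails.

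*(ii)* We add a third coordinate that is large for some observations just above the threshold. Since $\rho>\rho(\alpha)$, we can choose $r$ and $m$ with
$$\frac{a\alpha}{\alpha+1}<r<\min\{a,\rho/2\},\qquad a-r<m<r/\alpha .$$
Put $b_n=(n/k)^{1/\alpha}$, $\delta_n=n^{-r}$, $M_n=n^m$ and $L_n=(b_n,(1+\delta_n)b_n]$. Choose an infinite set $\mathcal N$ of sample sizes so sparse that $\sum_{n\in\mathcal N}\delta_nM_n^\alpha<1/(16\alpha)$, and $b_{n'}\ge4nM_nb_n$ for all $n<n'$ in $\mathcal N$. Let $w=M_n$ on $L_n$ for $n\in\mathcal N$, and $w=1/2$ elsewhere. Define
$$X=RS'\Big(\frac{\sqrt3}2e_1+\frac S2e_2\Big)+RS''w(R)1\{S=1\}\,e_3 .$$

*The assumptions hold.* We have $\Pr(R\in L_n)\le\alpha\delta_nb_n^{-\alpha}$, and $\|X\|\le4M_nb_n$ when $R\in L_n$. The covariance operator is diagonal, and
$$0<\lambda_3\le\tfrac18\mathrm ER^2+2\alpha\sum_{n\in\mathcal N}\delta_nM_n^\alpha<\tfrac14\mathrm ER^2=\lambda_2<\lambda_1 .$$
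Let $X^0$ be the regularly varying function obtained by taking $w\equiv1/2$. Then $\|X^0\|\le\|X\|$ and
$$\Pr(X\ne X^0,\|X\|>x)\le\alpha(4/x)^\alpha\sum_{n\in\mathcal N:\,4M_nb_n>x}\delta_nM_n^\alpha=o(x^{-\alpha}).$$
So $X$ satisfies (1) with the same limit as $X^0$.

From now on $n\to\infty$ in $\mathcal N$, and we omit the subscript of $b_n,\delta_n,M_n$. The choice of exponents and (3) give
$$\varepsilon_n=o_P(\delta),\qquad M\varepsilon_n=o_P(1),\qquad\sqrt k\,\delta\to\infty .$$

*The error in the components.* Put $\mathbf u=(\sqrt3/2,1/2)$ and
$$T=\frac1n\sum_{i:S_i=1}R_i^2w(R_i)S_i'S_i'' .$$
Then $(\widehat C_{31},\widehat C_{32})=T\mathbf u$. The third coordinate of the equation $\widehat C\hat v_l=\hat\lambda_l\hat v_l$, for $l=1,2$, gives
$$\hat\pi e_3=T(\mathbf z+o_P(1)),\qquad z_l=\frac{u_l}{\lambda_l-\lambda_3}>0 .$$

Given the $(R_i,S_i)$, the variable $nT$ is a Rademacher sum with variance $W\ge\frac14\sum_{S_i=1}R_i^4$. By the Paley–Zygmund inequality, $(nT)^2\ge W/4$ with conditional probability at least $3/16$. Fix $a'\in(a,m+r)$. Bounding $\sum_{S_i=1}R_i^4$ below by its number of terms and by its largest term shows that $W/n^{2-2a'}\xrightarrow{P}\infty$. Hence the event $G=\{|T|\ge n^{-a'}\}$ has $\liminf\Pr(G)\ge3/16$. On $G$ we have $M|T|/\delta\ge n^{m+r-a'}\to\infty$. The remaining estimates hold on $G$, outside events of probability tending to zero.

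*The selected observations.* Let $J=\{i\le n:S_i=1,\ R_i\in L_n\}$. Since $M\|\hat\pi e_3\|\le M\varepsilon_n=o_P(1)$, expanding the norm gives, uniformly in $i\in J$,
$$\widehat R_i/R_i=1+S_i'S_i''MT\big(\langle\mathbf u,\mathbf z\rangle+o_P(1)\big)+O(\varepsilon_n).$$
Thus the $i\in J$ with $S_i'S_i''T>0$ have $\widehat R_i>b$, and the others have $\widehat R_i<(1-\delta)b$. Each group has $k\alpha\delta/4+o_P(k\delta)$ members.

By the sparseness of $\mathcal N$, with probability at least $1-n^{1-\alpha}$ no $R_i$ falls in an interval $L_{n'}$ with $n'>n$, $n'\in\mathcal N$. Then every $i\notin J$ has $\|X_i\|\le2\max\{R_i,b\}$, so
$$\|\widehat{\mathbf Y}_i-\mathbf Y_i\|\le2\varepsilon_n\max\{R_i,b\},\qquad i\notin J. \tag{7}$$

Let $\widehat N_\pm(t)=\#\{i:S_i=\pm1,\ \widehat R_i>(1-t\delta)b\}$ for $t\in\{0,1/3\}$. By (7), the indices outside $J$ can be counted by comparison with binomial variables, whose standard deviations are $O(\sqrt k)=o(k\delta)$. Adding the surviving half of $J$, we obtain
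$$\widehat N_-(t)=\frac k2+k\alpha\delta\,\frac t2+o_P(k\delta),\qquad \widehat N_+(t)=\frac k2+k\alpha\delta\Big(\frac t2-\frac14\Big)+o_P(k\delta).$$
The total is below $k$ at $t=0$ and above $k$ at $t=1/3$. Hence $(1-\delta/3)b<\widehat R_{(k)}\le b$, and
$$\sum_{i\in\widehat I}S_i\le\widehat N_+(1/3)-\widehat N_-(0)=-\frac{k\alpha\delta}{12}+o_P(k\delta).$$

Finally, $\|\widehat\Theta_i-\Theta_i\|$ is $O(\varepsilon_n)$ on $\widehat I\setminus J$ by (7), and $O(M\varepsilon_n)$ on $J$. These errors add up to $O_P(k\varepsilon_n+k\delta M\varepsilon_n)=o_P(k\delta)$. On $G$, therefore,
$$\sqrt k\,\widehat{\mathrm D}_n\le-\sqrt k\,\delta\Big(\frac{\sqrt3\,\alpha}{48}+o_P(1)\Big).$$
Since $\sqrt k\,\delta\to\infty$ and $\liminf\Pr(G)>0$, tightness fails. □

## References

[1] B. von Bahr, C.-G. Esseen, Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$, Ann. Math. Statist. 36 (1965) 299–303.

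[2] V.I. Bogachev, Measure Theory, Vol. I, Springer, Berlin, 2007.

[3] H. Drees, A. Sabourin, Principal component analysis for multivariate extremes, Electron. J. Stat. 15 (2021) 908–943.

[4] J.K. Ghosh, A new proof of the Bahadur representation of quantiles and an application, Ann. Math. Statist. 42 (1971) 1957–1961.

[5] L. Horváth, P. Kokoszka, Inference for Functional Data with Applications, Springer, New York, 2012.

[6] H. Hult, F. Lindskog, Regular variation for measures on metric spaces, Publ. Inst. Math. (N.S.) 80 (2006) 121–140.

[7] M. Kim, P. Kokoszka, Hill estimator of projections of functional data on principal components, Statistics 53 (2019) 699–720.

[8] M. Kim, P. Kokoszka, Extremal dependence measure for functional data, J. Multivariate Anal. 189 (2022) 104887.

[9] P. Kokoszka, S. Stoev, Q. Xiong, Principal components analysis of regularly varying functions, Bernoulli 25 (2019) 3864–3882.

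[10] M. Larsson, S.I. Resnick, Extremal dependence measure and extremogram: the regularly varying case, Extremes 15 (2012) 231–256.

[11] J. Pere, B. Avelin, V. Garino, P. Ilmonen, L. Viitasaari, On the impact of approximation errors on extreme quantile estimation with applications to functional data analysis, arXiv:2307.03581.

[12] S.I. Resnick, The extremal dependence measure and asymptotic independence, Stoch. Models 20 (2004) 205–227.

[13] S.I. Resnick, Heavy-Tail Phenomena, Springer, New York, 2007.

[14] J. Virta, N. Lietzén, L. Viitasaari, P. Ilmonen, Latent model extreme value index estimation, arXiv:2003.10330.
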